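# Read, Remember, and Reveal: The Memory Cost of Differentially Private Set Intersection Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how accurately two parties with limited memory can privately estimate the size of the intersection of their sets. The sets have sufficiently large sizes $a\le b$, come from a universe of at least $2b^3$ elements, and are read sequentially in arbitrary order. Suppose that each party makes $p$ passes and keeps $s\gg\log b$ secret bits. For information-theoretic $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta\ll1/(a\log b)$, we show that the optimal worst-case error is

$$\tilde\Theta\left(\min\left\{a,\ \sqrt{\frac{ab}{ps}}+\frac{\sqrt a}{\epsilon}\right\}\right).$$

The lower bound allows unlimited computation, messages of any length, as many rounds as the parties' memories can count, and free access to the transcript. Noisy linear sketches are therefore nearly optimal among all such protocols, and for unbalanced sets privacy can raise the required memory from logarithmic to nearly linear in $b$. We also show that polynomial-size, computationally private protocols can avoid this cost if and only if non-uniform one-way functions exist.

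## 1 INTRODUCTION

Differential privacy lets two organizations estimate how many records they share without running a secure computation. The Split, Count, and Share protocol of Purcell et al. [2023] does so in one pass with $r$ counters. On sets of sizes $a\le b$ its error is about $\sqrt{ab/r}+\sqrt a/\epsilon$, ignoring logarithms. Its authors ask whether another protocol, perhaps one based on MinHash or SimHash, could be more accurate while remaining efficient in time and space.

There is a good reason to hope so. For example, suppose that a clinic wants to know roughly what fraction of its patients appear in a national registry. The sketch needs about $b/a$ counters for this. Without privacy, the clinic can store a constant number of random patients and watch the registry go by. Lower bounds on communication do not explain the gap, because a party with very little memory can still send a very long message.

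In this paper, we will show that the gap is forced by information-theoretic privacy. For constant $\epsilon$, small $\delta$, and a large universe, merely distinguishing disjoint sets from sets with $t\ll a$ common elements requires

$$\text{passes}\times\text{secret bits}=\Omega\left(\frac{ab}{t^2\log b}\right).$$

This holds for interactive protocols that read their inputs sequentially, and only one record at a time needs to be protected. We will match the bound with a sketch, up to logarithmic factors. We will then show that one-way functions are exactly what a computationally private protocol needs in order to evade it.

## 2 RELATED WORK

### 2.1 SKETCHES

Split, Count, and Share is a noisy form of the join size sketch of Alon et al. [1999]. Other private linear sketches appear in Mir et al. [2011] and Zhao et al. [2022]. Our upper bound is a standard noisy CountSketch (Charikar et al. 2002) and is not new. Pagh et al. [2014] bound the size of non-private intersection summaries, and Patel et al. [2025] bound the size of private set representations. Those results concern the length of a summary, whereas we bound the memory needed to produce a transcript of any length.

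### 2.2 TWO-PARTY DP

McGregor et al. [2010] showed that private inner products on $n$ bits have error $\tilde\Omega(\sqrt n)$. Haitner et al. [2022] showed that beating this barrier with computational privacy implies key agreement. Haghifam et al. [2026] use the information cost method of McGregor et al. for private testing problems. None of these bounds depends on memory.

Our reduction to a single element, Lemma 7, is the argument of Hadar et al. [2019], which builds on Liu et al. [2017]. Lemma 6 is a version of their symmetric data processing inequality for private channels. The idea of deriving one-way functions from a gap between computational and information-theoretic privacy appears in Goyal et al. [2013].

### 2.3 DP WITH BOUNDED MEMORY

Dinur et al. [2023] separated private from non-private space for a specially built problem, under cryptographic assumptions. The closest work to ours is Epasto et al. [2026]. They prove an unconditional bound of nearly $T^{1/3}$ bits for continually counting distinct elements in one pass over $T$ updates. Their argument uses user-level privacy and rests on the need to remember users who contribute many times.

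Our model has two parties and so is not directly comparable with theirs. In it, each person contributes once to a list, the answer is one number, many passes are allowed, and the bound can be nearly linear.

Our proof uses the cut-and-paste property of protocols (Bar-Yossef et al. 2004). It is guided by the result of Amin et al. [2020] that an algorithm whose state is always exposed is essentially locally private. The main new ingredient is the argument of Section 3.4, which bounds how much a few hidden bits can help.

## 3 READ, REMEMBER, AND REVEAL

Alice holds a list $\mathbf x$ of $a$ distinct elements of a finite universe $U$, and Bob holds a list $\mathbf y$ of $b$ distinct elements. The underlying sets are $A$ and $B$, and the sizes $a\le b$ are public. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 3.1 DESCRIPTION

The parties write on a public board that begins with discrete public coins. The board determines who speaks next and when the conversation ends. The number of messages is bounded, but each may be any finite string. A *$p$-pass protocol* has the following form.

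**Read** Each party goes through its list in order, $p$ times and at its own pace. A *step* is the time spent on one entry in one pass. A party's last step lasts until the conversation ends.

**Remember** Between steps, Alice keeps a secret state of $s_A\ge1$ bits and Bob keeps one of $s_B\ge1$ bits. A state includes the number of messages its owner has seen. Private coins that are needed later must be kept in the state.

**Reveal** During a step, a party knows its position and may read the board, toss fresh coins, use unlimited scratch space, and exchange messages.

**(Estimate)** Alice computes an answer from her list, her coins, and the final board $\Pi$. This computation is unrestricted, and its result is not published.

The protocol is *$(\epsilon,\delta)$-differentially private* if replacing one entry of either list leaves the law of $\Pi$ $(\epsilon,\delta)$-close to what it was (see Appendix A). It has *error $E$* if, on every input, the answer is within $E$ of $|A\cap B|$ with probability at least $2/3$. It *detects overlap $t$* if it distinguishes $A\cap B=\emptyset$ from $|A\cap B|\ge t$ with probability at least $2/3$. Any protocol with error below $t/2$ detects overlap $t$.

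**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $|U|\ge2b^3$, $1\le t\le ca$, $\epsilon>0$, and $\delta\le ce^{-3\epsilon}/(t\log b)$. Let*

$$\Lambda_A=\min\{ps_A\log b,\ \epsilon^2a\},\qquad\Lambda_B=\min\{ps_B\log b,\ \epsilon^2b\}.$$

*If an $(\epsilon,\delta)$-differentially private $p$-pass protocol detects overlap $t$, then*

$$\Lambda_A+\Lambda_B\ge ce^{-3\epsilon}\,\frac{ab}{t^2}.\tag{1}$$

We will complete the proof in Section 3.6. It uses the model through one formula. Let $\sigma_k$ be Bob's state after step $k$, with $\sigma_0$ and $\sigma_{pb}$ fixed symbols, and let $i(k)$ be the position read in that step. Then

$$\mathbf P\{\pi,\sigma_1,\dots,\sigma_{pb-1}\mid\mathbf x,\mathbf y\}=F(\pi,\mathbf x)\prod_{k=1}^{pb}g_k(\pi,\sigma_{k-1},\sigma_k;\mathbf y_{i(k)}).\tag{2}$$

Here $g_k$ is the probability that step $k$, started in $\sigma_{k-1}$ and given Alice's messages from $\pi$, writes its share of $\pi$ and ends in $\sigma_k$. The factor $F$ accounts for the public coins and for Alice, and it has a similar expansion over her steps.

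We define the rules arbitrarily in situations that never arise. Then (2) is a probability distribution even for lists with repeated entries. We assume neither privacy nor accuracy on such lists.

### 3.2 MOTIVATION

Suppose that Bob kept no secret state. Each of his steps would then have to add its own noise. To ask whether one element occurs anywhere in his list, Alice would have to add up $b$ noisy reports.

Secret memory lets Bob share noise between steps. However, the states at the two ends of a block of $\ell$ entries hold only $O(ps_B)$ bits. Exposing them should compromise only about a $ps_B/\ell$ fraction of the block. Once these states are exposed, the evidence from adjacent blocks is uncorrelated.

We will apply this observation at every dyadic scale. The compromised entries can have enormous likelihood ratios, so we will measure evidence with a function that is quadratic near one and linear far away.

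### 3.3 ADDITIONAL NOTATION

We begin with three reductions, which affect only the value of $c$.

First, we may assume that $a$ and $b$ are powers of two. To round the lengths down, let the last step of each pass also process a fixed suffix of padding elements.

Second, we may assume that $e^\epsilon\le b$. Otherwise the left side of (1) is at least one and the right side is less than one.

Third, let every step replace its entry by a uniform element of $U$ with a tiny probability. Taking $\delta$ equal to its upper bound, we can arrange that this at most doubles $\delta$ and lowers the success probability by at most $0.01$. The support of (2) is now the same for all lists, and all likelihood ratios below are positive and bounded.

Now set

$$N=b^3,\quad\eta=\frac1{800},\quad\alpha=\frac{\eta a}N,\quad\beta=\frac{\eta b}N,\quad\tau=\frac{40t}N,\quad K=8e^\epsilon.$$

For small $c$ we have

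$$\alpha\beta\le\tau\le\alpha/2\le\beta/2,\qquad\beta^2\le\tau^2/\alpha,\qquad\alpha^2\le\tau^2/\beta.\tag{3}$$

Identify $N$ elements of $U$ with *items* $1,\dots,N$. Give every position of each list its own filler element, distinct from the items and the padding.

Independently for each item $j$, draw bits $X_j,Y_j$ with means $\alpha,\beta$. Under the *null law* $\mathbf P^0$ these bits are independent. Under the *planted law* $\mathbf P$ they satisfy $\mathbf P\{X_j=Y_j=1\}=\tau$. Also draw independent uniform positions $\theta_j\in[a]$ and $\phi_j\in[b]$.

Item $j$ is *offered* to Alice's position $\theta_j$ if $X_j=1$, and to Bob's position $\phi_j$ if $Y_j=1$. Each position holds the smallest item offered to it, or its filler if there is none. Notice that flipping one bit replaces at most one entry.

**Lemma 2.** *We have $\mathbf P^0\{A\cap B=\emptyset\}\ge0.99$ and $\mathbf P\{|A\cap B|\ge t\}\ge0.98$.*

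*Proof.* Under the null law, $\mathbf E|A\cap B|\le N\alpha\beta\le\eta^2$. Under the planted law, the Chernoff bound shows that at least $20t$ items are offered to both parties, except with probability $e^{-5}$. Each such item shares a position with another offered item with probability at most $2\eta$. So the expected number lost is at most $t/10$, and at least $19t$ are lost with probability at most $1/190$. □

All mutual informations will refer to the planted law. Let

$$W_j=(\Pi,X_{<j},Y_{>j}),$$

and let $P^j_{xy}$ be its law given $(X_j,Y_j)=(x,y)$. For laws $P,Q$ with ratio $L=P/Q$, define

$$\chi(P,Q)=\mathbf E_Q\left[(L-1)^2\,\mathbf 1\{L\le K\}\right].$$

The average evidence that an item belongs to each party's set is measured by

$$\chi_A=\frac1N\sum_j\chi(P^j_{10},P^j_{00}),\qquad\chi_B=\frac1N\sum_j\chi(P^j_{01},P^j_{00}).$$

### 3.4 COMPLEXITY

We now bound $\chi_B$ in terms of Bob's memory. Fix an item $j$. For $S\subset[b]$, let $\mathcal E(S)$ be the experiment in which the other items follow the planted law, while $j$ is offered to Bob's positions in $S$ and is not offered to Alice. Write $Q$ for $\mathcal E(\emptyset)$ and $P_i$ for $\mathcal E(\{i\})$. Let

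$$V=\big(W_j,(\phi_k)_{k\ne j}\big).$$

For an interval $I\subset[b]$, let $R_I$ consist of Bob's states on entering and leaving $I$ in every pass. Its entropy is at most $2ps_B$. For $i\in I$, let $L_{I,i}$ be the likelihood ratio of $(V,R_I)$ under $P_i$ against $Q$. Define

$$L_I=\frac1{|I|}\sum_{i\in I}L_{I,i},\qquad h_{j,I}=\mathbf E_Q(L_I-K)_+.$$

The first lemma shows that exposing $R_I$ compromises few items.

**Lemma 3.** *For every interval $I$,*

$$\frac1N\sum_jh_{j,I}\le2\delta+\frac{24\,ps_B}{\eta|I|}.$$

*Proof.* By convexity, $h_{j,I}$ is at most the average over $i\in I$ of $P_i\{L_{I,i}>K\}$. Write $L_{I,i}=L'L''$, where $L'$ is the likelihood ratio of $V$ and $L''$ is that of $R_I$ given $V$. The laws of $V$ under $P_i$ and $Q$ are $(\epsilon,\delta)$-close. So Lemma 15 gives

$$P_i\{L_{I,i}>K\}\le2\delta+P_i\{L'\le2e^\epsilon,\ L''>4\}.\tag{4}$$

Let $\beta'=\mathbf P\{Y_j=1\mid X_j=0\}\le\beta$, and let

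$$J_{j,i}=\mathrm I(Y_j;R_I\mid V,\ X_j=0,\ \phi_j=i).$$

Given $X_j=0$ and $\phi_j=i$, the pair $(V,R_I)$ follows $P_i$ if $Y_j=1$ and follows $Q$ otherwise. Let $q$ be the posterior probability of $Y_j=1$ given $V$, and let $M=qP_i(\cdot\mid V)+(1-q)Q(\cdot\mid V)$. Keeping only the term for $Y_j=1$ gives

$$J_{j,i}\ge\beta'\,\mathbf E_{P_i}D\big(P_i(\cdot\mid V)\,\big\|\,M\big)=\beta'\,\mathbf E_{P_i}[z-1-\log z],$$

where $z=M/P_i(\cdot\mid V)=q+(1-q)/L''$.

If $L'\le2e^\epsilon$, then $q\le4\beta e^\epsilon\le1/4$. If also $L''>4$, then $z\le1/2$, and so $z-1-\log z\ge1/6$. Because $z-1-\log z$ is never negative, the last term of (4) is at most $6J_{j,i}/\beta'$.

It remains to sum these informations. Fix $(\Pi,X_{\le j},Y_{>j},\phi)$. By (2), the joint law of $X_{>j}$ and $(Y_{\le j},R_I)$ is then a product. So we may add $X_{>j}$ to the conditioning and use the chain rule:

$$\begin{aligned}
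\frac{1-\alpha}b\sum_j\sum_{i\in I}J_{j,i}
&\le\sum_j\mathrm I(Y_j;R_I\mid\Pi,X_{\le j},Y_{>j},\phi)\\
&=\sum_j\mathrm I(Y_j;R_I\mid\Pi,X,Y_{>j},\phi)\\
&=\mathrm I(Y;R_I\mid\Pi,X,\phi)\le2ps_B.
\end{aligned}$$

The result follows because $(1-\alpha)\beta'=\beta-\tau\ge\eta b/(2N)$. □

Next, define

$$\psi(z)=(z-1)^2-(z-K)_+^2,\qquad\Phi_{j,I}=\mathbf E_Q\psi(L_I).$$

The following lemma shows that evidence is diluted when two blocks are joined.

**Lemma 4.** *If $I$ and $I'$ are adjacent intervals of equal length, then*

$$\Phi_{j,I\cup I'}\le\frac14(\Phi_{j,I}+\Phi_{j,I'})+\frac K2(h_{j,I}+h_{j,I'}).$$

*Proof.* Condition on $X_{<j}$, $Y_{>j}$, and $(\phi_k)_{k\ne j}$. The remaining bits, $Y_k$ for $k<j$ and $X_k$ for $k>j$, are mutually independent. Each such $Y_k$ affects only position $\phi_k$. So Bob's entries are independent of one another and of Alice's list.

Average (2) over the entries, and sum over all states outside $R_I$ and $R_{I'}$. For $S\subset I\cup I'$, the law of $(V,R_I,R_{I'})$ in $\mathcal E(S)$ takes the form

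$$H(V,R_I,R_{I'})\;G_I(V,R_I;S\cap I)\;G_{I'}(V,R_{I'};S\cap I').$$

Here $G_I$ collects the steps that read $I$ in all passes, and likewise for $G_{I'}$. The factor $H$ collects everything else, including the requirement that shared states agree, and it does not depend on $S$.

For $i\in I$, the likelihood ratio of this triple under $P_i$ against $Q$ therefore depends only on $(V,R_I)$. So it equals $L_{I,i}$. The same holds for $i'\in I'$, and the ratio for $\mathcal E(\{i,i'\})$ is $L_{I,i}L_{I',i'}$.

The last experiment may repeat an entry, but it is still a probability distribution with the same support. All three ratios thus have mean one under $Q$. Averaging over $i$ and $i'$ gives

$$\mathbf E_Q[(L_I-1)(L_{I'}-1)]=0.\tag{5}$$

Because $R_{I\cup I'}$ is a function of $(R_I,R_{I'})$, we have

$$L_{I\cup I'}=\mathbf E_Q\left[\tfrac12(L_I+L_{I'})\ \middle|\ V,R_{I\cup I'}\right].$$

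Jensen's inequality, Lemma 16, and (5) now give the result. □

**Lemma 5.** *We have*

$$\chi_B\le Ce^{2\epsilon}\Lambda_B/b+Ce^\epsilon\delta,\qquad\chi_A\le Ce^{2\epsilon}\Lambda_A/a+Ce^\epsilon\delta.$$

*Proof.* The ratio $P^j_{01}/P^j_{00}$ equals $\mathbf E_Q[L_{[b]}\mid W_j]$. So Lemma 16 and Jensen's inequality give $\chi(P^j_{01},P^j_{00})\le\Phi_{j,[b]}$. Lemma 16 also gives $\Phi_{j,I}\le2K$ when $|I|=1$. Applying Lemma 4 down the dyadic tree, we obtain

$$\Phi_{j,[b]}\le\frac{2K}b+2K\sum_I\frac{|I|^2}{b^2}\,h_{j,I},$$

where $I$ ranges over the proper dyadic subintervals of $[b]$. These satisfy $\sum_I|I|^2\le b^2$ and $\sum_I|I|=b\log_2b$. So Lemma 3 implies that

$$\chi_B\le CK\left(\frac{ps_B\log b}b+\delta\right).$$

Lemma 15 separately gives $\chi_B\le2\epsilon^2e^{2\epsilon}+4K\delta$. Taking the smaller bound proves the first claim.

For the second, exchange the parties and reverse the order of the items in the conditioning. The argument did not use the tie-breaking rule, and its numerical requirements become $\tau\le\alpha/2$ and $16\alpha e^\epsilon\le1$, which both hold. □

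### 3.5 SECURITY

We next use privacy to show that evidence about a shared item is controlled by evidence about each party separately.

**Lemma 6.** *Let $\Delta_j=\mathrm I(X_j;Y_j)-\mathrm I(X_j;Y_j\mid W_j)$. Then*

$$\Delta_j\le2K\tau^2\left(\frac{\chi(P^j_{01},P^j_{00})}\alpha+\frac{\chi(P^j_{10},P^j_{00})}\beta\right)+C\tau\delta\log b.$$

*Proof.* We drop the superscript $j$. Given $(X_{<j},Y_{>j})$, the variables $(X_{>j},\theta)$ and $(Y_{<j},\phi)$ are independent. So (2) implies that

$$P_{xy}(w)=P_{00}(w)\,u(w)^xv(w)^y$$

for some positive functions $u$ and $v$.

Call $w$ *bad* if $u>K$ or $v>K$. The laws $P_{1y}$ and $P_{0y}$ are $(\epsilon,\delta)$-close and have ratio $u$. By Lemma 15, $P_{0y}\{u>K\}\le P_{1y}\{u>K\}\le2\delta$. The same holds for $v$, so every $P_{xy}$ gives the bad set mass at most $4\delta$.

Let $\mu_{xy}$ be the law of $(X_j,Y_j)$, and use dots to denote marginals. Put

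$$\iota_{xy}=\log\frac{\mu_{xy}}{\mu_{x\cdot}\mu_{\cdot y}},\qquad m_{xy}=\mu_{xy}u^xv^y,\qquad m=\sum_{x,y}m_{xy}.$$

Then $\Delta_j=\sum_wP_{00}(w)d(w)$, where

$$d=\sum_{x,y}m_{xy}\iota_{xy}-\sum_{x,y}m_{xy}\log\frac{m_{xy}\,m}{m_{x\cdot}m_{\cdot y}}.\tag{6}$$

The second sum is $m$ times a mutual information, so it is nonnegative. By (3) we have $\iota_{10},\iota_{01}\le0$, $\iota_{00}\le2\tau$, and $\iota_{11}\le\log(1/\beta)$. The bad values of $w$ therefore contribute at most $4\tau\delta(2+\log(1/\beta))\le C\tau\delta\log b$.

For the other values, define

$$\xi_x=1+\frac{\mu_{x1}}{\mu_{x\cdot}}(v-1),\qquad\zeta_y=1+\frac{\mu_{1y}}{\mu_{\cdot y}}(u-1).$$

Then $m_{x\cdot}=\mu_{x\cdot}u^x\xi_x$ and $m_{\cdot y}=\mu_{\cdot y}v^y\zeta_y$. The terms in $\log u$ and $\log v$ cancel in (6), leaving

$$d=\sum_x\mu_{x\cdot}u^x\xi_x\log\xi_x+\sum_y\mu_{\cdot y}v^y\zeta_y\log\zeta_y-m\log m.$$

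Apply $z-1\le z\log z\le(z-1)+(z-1)^2$. The linear terms add up to

$$m-1-\alpha(u-1)-\beta(v-1)=\tau(u-1)(v-1).$$

The quadratic terms in $\xi$ add up to at most $(K\tau^2/\alpha+\beta^2)(v-1)^2$, and those in $\zeta$ are bounded symmetrically. So (3) gives

$$d\le\tau(u-1)(v-1)+2K\tau^2\left(\frac{(v-1)^2}\alpha+\frac{(u-1)^2}\beta\right).$$

Finally, $P_{00}(u-1)(v-1)=P_{11}-P_{10}-P_{01}+P_{00}$ sums to zero over all $w$. Its sum over the values that are not bad is thus at most $8\delta$. □

### 3.6 UTILITY

The remaining ingredient is due to Hadar et al. [2019]. We include its short proof.

**Lemma 7.** *We have $D(\mathbf P_{X\Pi}\,\|\,\mathbf P^0_{X\Pi})\le\sum_j\Delta_j$.*

*Proof.* The channel from $(X,Y)$ to $\Pi$ is the same under both laws. Under the null law, (2) makes $X$ and $Y$ independent given $\Pi$. So

$$\begin{aligned}
\mathrm I(X;Y)&=D(\mathbf P_{XY\Pi}\|\mathbf P^0_{XY\Pi})\\
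&=D(\mathbf P_{X\Pi}\|\mathbf P^0_{X\Pi})+\mathbf E\,D(\mathbf P_{Y\mid X\Pi}\|\mathbf P^0_{Y\mid\Pi})\\
&\ge D(\mathbf P_{X\Pi}\|\mathbf P^0_{X\Pi})+\mathrm I(X;Y\mid\Pi).
\end{aligned}$$

Furthermore, $\mathrm I(X;Y)=\sum_j\mathrm I(X_j;Y_j)$, while

$$\mathrm I(X;Y\mid\Pi)=\sum_j\mathrm I(X_j;Y\mid\Pi,X_{<j})\ge\sum_j\mathrm I(X_j;Y_j\mid W_j).$$

Combining these gives the result. □

*Proof of Theorem 1.* Given $(X,\Pi)$, Alice's list and coins have the same distribution under both laws, and so does her answer. By Lemma 2, the two laws of $(X,\Pi)$ are therefore at total variation distance at least $1/3-0.05>1/4$. Pinsker's inequality and Lemmas 7, 6, and 5 give

$$\begin{aligned}
\frac18&\le CKt^2\left(\frac{\chi_B}a+\frac{\chi_A}b\right)+Ct\delta\log b\\
&\le Ce^{3\epsilon}\frac{t^2}{ab}(\Lambda_A+\Lambda_B)+Ce^{2\epsilon}t\delta\log b,
\end{aligned}$$

where we used $t\le a\le b$. For small $c$ the last term is at most $1/16$, and (1) follows. □

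A familiar sketch nearly attains this bound. Choose independent public hash functions $h:U\to[r]$ and $\omega:U\to\{\pm1\}$, where $h$ is universal and $\omega$ is uniform and four-wise independent. Bob's noisy counts are

$$T_k=\sum_{y\in B:\,h(y)=k}\omega(y)+Z_k,$$

where the $Z_k$ are independent integers with $\mathbf P\{Z_k=z\}\propto e^{-\epsilon|z|/2}$.

**Lemma 8.** *The vector $T$ is $(\epsilon,0)$-differentially private. The estimate $\sum_{x\in A}\omega(x)T_{h(x)}$ has mean $|A\cap B|$ and variance at most $2ab/r+8a/\epsilon^2$.*

*Proof.* Replacing an entry changes the noiseless counts by at most two in $\ell_1$ norm, which gives privacy. The estimate minus $|A\cap B|$ equals

$$\sum_{x\in A,\,y\in B,\,x\ne y}\omega(x)\omega(y)\mathbf 1\{h(x)=h(y)\}+\sum_{x\in A}\omega(x)Z_{h(x)}.$$

All terms have mean zero. Distinct terms are uncorrelated, except for those indexed by $(x,y)$ and $(y,x)$. The bound follows because $\mathrm{Var}(Z_k)\le8/\epsilon^2$. □

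**Corollary 9.** *There are absolute constants $c',C>0$ such that the following holds. Suppose that $C\le a\le b$, $|U|\ge2b^3$, $0<\epsilon\le1$, $0\le\delta\le c'/(a\log b)$, and $s\ge C\log b$. The optimal error $E^*$ of $(\epsilon,\delta)$-differentially private $p$-pass protocols with $s_A=s_B=s$ satisfies*

$$c'\min\left\{a,\sqrt{\frac{ab}{ps\log b}}+\frac{\sqrt a}\epsilon\right\}\le E^*\le C\min\left\{a,\sqrt{\frac{ab\log b}{ps}}+\frac{\sqrt a}\epsilon\right\}.$$

*Proof.* A protocol with error $E$ detects overlap $t=\max\{1,3E\}$. Either $t>ca$, or Theorem 1 gives

$$t^2\ge\frac{ce^{-3}ab}{2\min\{ps\log b,\ \epsilon^2b\}}.$$

For large $a$ both cases force $t>1$. So $E=t/3$, and the lower bound follows.

For the upper bound, Bob computes $w=\Theta(s/\log b)$ counts in each pass and sends them with noise. He stops when $r=\min\{pw,b\}$ counts have been sent. Lemma 8 and Chebyshev's inequality bound the error. Alice can also achieve error $a$ by answering zero. □

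### 3.7 COMPUTATIONAL PRIVACY

We now take $b$ as the security parameter and let the other parameters depend on it, with $\log|U|=O(\log b)$. Protocols, attackers, and one-way functions are all families of polynomial-size circuits. Computational privacy is defined in Appendix A.

With a pseudorandom function, Bob can send a sketch that he never stores. He masks each update with pads that cancel in the sum, an idea that goes back to Chaum [1988].

**Theorem 10.** *Assume that one-way functions exist, and fix $\gamma>0$. Let $0<\epsilon\le1$ and $11\sqrt a/\epsilon\le E\le a$. There is a polynomial-size, one-pass, computationally $\epsilon$-private protocol with error $E$ for all large $b$. Bob uses $O(b^\gamma)$ bits of working memory, Alice uses $O(a^2\log b/(\epsilon E)^2)$ bits, and neither rereads the board. The communication is $O(b^2\log b)$ bits.*

*Proof.* One-way functions yield pseudorandom functions (Goldreich et al. 1986, Håstad et al. 1999). Choose a key length $\kappa=b^{\gamma'}$, with $\gamma'>0$ small enough that all $\mathrm{poly}(\kappa)$ space costs below are $O(b^\gamma)$.

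Take $r=b$ in Lemma 8, and work modulo a power of two in $(4b,8b]$. Bob's secret key defines pseudorandom vectors $G_1,\dots,G_b$ of length $b$, any coordinate of which he can compute on demand. Put $G_0=0$. On reading $\mathbf y_i$, he sends

$$\omega(\mathbf y_i)\,\mathbf e_{h(\mathbf y_i)}+G_i-G_{i-1},$$

one coordinate at a time, where $\mathbf e_k$ is the $k$th unit vector. At the end he sends $Z-G_b$. He samples each residue of $Z$ to within total variation distance $2^{-\kappa}$, using $\mathrm{poly}(\kappa)$ space.

With truly random pads and exact noise, these $b+1$ vectors would be uniform subject to having sum $T$. They would thus be a postprocessing of $T$. Pseudorandomness and Lemma 8 therefore give computational privacy for Bob. Alice sends nothing.

Before listening, Alice stores a uniform subset $A'\subset A$ of size $n=\lceil110a^2/(\epsilon E)^2\rceil\le a$. As Bob's coordinates arrive, she accumulates the residue of

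$$\Sigma=\sum_{x\in A'}\omega(x)T_{h(x)}.$$

By Lemma 8, $(a/n)\Sigma$ is unbiased and has variance at most

$$\frac{a^2}{4n}+\frac{a^2}{n^2}\left(2n+\frac{8n}{\epsilon^2}\right)\le\frac{E^2}{10}.$$

So it is within $E$ of $|A\cap B|$ with probability at least $0.9$, up to a negligible sampling error. In that event $|\Sigma|\le2n\le2b$, and Alice recovers $\Sigma$ from its residue. □

Conversely, some cryptographic assumption is necessary.

**Theorem 11.** *Let $|U|\ge2b^3$, $1\le t\le ca$, and $0<\epsilon\le1$. Suppose that a polynomial-size, computationally $\epsilon$-private protocol detects overlap $t$ and violates (1) for all large $b$. Then one-way functions exist.*

*Proof.* We use the theorem of Impagliazzo and Luby [1989] that one-way functions exist if distributionally one-way functions do. An efficient function $f$ is distributionally one-way if there is an inverse polynomial $\nu$ with the following property. For every efficient inverter $\mathcal I$ and all large $b$, the pairs $(\rho,f(\rho))$ and $(\mathcal I(f(\rho)),f(\rho))$ are at total variation distance greater than $\nu$, where $\rho$ is uniform.

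Let $\delta=ce^{-3}/(t\log b)$, which is at least an inverse polynomial. By Theorem 1, for every large $b$ there are neighboring inputs whose transcript laws $P,Q$ satisfy $P(S)-e^\epsilon Q(S)>\delta$ for some event $S$. Let $f$ take a bit and all of the protocol's coins. It outputs a transcript from $P$ if the bit is one, and from $Q$ otherwise.

Suppose that some inverter achieves distance at most $\delta/64$ for infinitely many $b$. Let $q(\pi)=P(\pi)/(P(\pi)+Q(\pi))$. Run the inverter $\lceil(32/\delta)^2\rceil$ times on $\pi$, and let $\hat q$ be the average of the recovered bits. Then $\mathbf E|\hat q-q|\le\delta/32$ for $\pi\sim(P+Q)/2$.

Put $q_0=e^\epsilon/(1+e^\epsilon)$. Every Boolean test $\mathcal T$ satisfies

$$\mathbf E_P\mathcal T-e^\epsilon\mathbf E_Q\mathcal T=2(1+e^\epsilon)\,\mathbf E[(q-q_0)\mathcal T].$$

The test $\mathbf 1\{q>q_0\}$ maximizes this quantity, so its value exceeds $\delta$. The efficient test $\mathbf 1\{\hat q>q_0\}$ differs from it only when $|q-q_0|\le|\hat q-q|$. Its value is therefore at least $\delta-8\delta/32=3\delta/4$, which contradicts computational privacy. So $f$ is distributionally one-way. □

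**Corollary 12.** *Let $a$ be a sufficiently large constant and let $|U|=2b^3$. One-way functions exist if and only if some polynomial-size, one-pass, computationally $1$-private protocol has error $ca/3$ and $s_A,s_B\le\sqrt b$ for all large $b$.*

*Proof.* Theorem 10 with $\gamma=1/3$ gives one direction. Conversely, such a protocol detects overlap $ca$. The left side of (1) is then $O(\sqrt b\log b)$ and the right side is $\Omega(b)$, so Theorem 11 applies. □

## 4 DISCUSSION

In the range of Corollary 9, with $\delta$ inverse polynomial in $b$, Split, Count, and Share is optimal among one-pass protocols up to polylogarithmic factors. No use of MinHash, SimHash, interaction, or extra computation can improve its worst-case error by more than such factors at the same memory.

To see the price of privacy, take $\epsilon=1$, $\delta\le c'/(a\log b)$, and $|U|=2b^3$. Without privacy, Alice can store a random sample of her set while Bob forwards his list. This gives the middle column below, and Theorem 1 gives the last.

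| Task | Bits sufficient without privacy | Passes × bits necessary with privacy |
|---|---|---|
| Error $ca/3$, with $a$ sufficiently large | $O(\log b)$ | $\Omega(b/(a\log b))$ |
| Detect overlap $t\le cb$, with $a=b$ | $O((b/t)\log b)$ | $\Omega(b^2/(t^2\log b))$ |

For constant $a$, the first row separates logarithmic from nearly linear memory. Because $\Lambda_A\le a$, the bound on Bob's memory then holds even if Alice's memory is unlimited.

For constant $\epsilon$, the condition on $\delta$ in Theorem 1 is nearly the weakest possible. If $t\ge2$ and Bob publishes each entry with probability $2/t$, then the protocol is $(0,2/t)$-differentially private. It detects overlap $t$ with $O(\log b)$ secret bits.

These results are asymptotic, and we have not optimized their constants. They concern sequential access in arbitrary order and make no claim about presorted lists or random access.

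## 5 FUTURE WORK

The upper and lower bounds in Corollary 9 differ by a factor of $\log b$, which we have not removed. Our hard instances also need a large universe, so the tradeoff for sets that fill a constant fraction of $U$ remains open. Finally, Theorem 10 pays for its small memory with quadratic communication. It would be useful to know whether one-way functions allow the same memory with nearly linear time for both parties.

## A DIFFERENTIAL PRIVACY

**Definition 13** (Closeness). Two laws $P,Q$ are $(\epsilon,\delta)$-close if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for every event $S$.

Suppose that two experiments share a side variable with the same law, and that their transcripts are close given each of its values. By averaging, the transcripts remain close when revealed together with any function of that variable. We use this fact for $V$ and $W_j$.

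**Definition 14** (Computational Privacy, after Mironov et al. 2009). A protocol is computationally $\epsilon$-private if, for every polynomial-size test $\mathcal T$ and every sequence of neighboring inputs with transcript laws $P,Q$, we have $\mathbf E_P\mathcal T\le e^\epsilon\mathbf E_Q\mathcal T+\mathrm{negl}(b)$.

The protocol of Theorem 10 is one-way, so it also satisfies the stronger definition in which the test sees a party's whole view.

**Lemma 15.** *Suppose that $P,Q$ are $(\epsilon,\delta)$-close and have the same support, and let $L=P/Q$. Then $P\{L>2e^\epsilon\}\le2\delta$ and $\chi(P,Q)\le2\epsilon^2e^{2\epsilon}+4K\delta$.*

*Proof.* For $S=\{L>2e^\epsilon\}$ we have $P(S)\le e^\epsilon Q(S)+\delta\le P(S)/2+\delta$, which proves the first claim.

Let $\lambda$ be the distance from $L$ to $[e^{-\epsilon},e^\epsilon]$. Closeness gives $\mathbf E_Q\lambda\le2\delta$. When $L\le K$ we have $\lambda\le K$, and so $(L-1)^2\le2(e^\epsilon-1)^2+2K\lambda$. The second claim follows because $e^\epsilon-1\le\epsilon e^\epsilon$. □

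## B CONVEXITY INEQUALITIES

**Lemma 16.** *Let $K\ge2$. The function $\psi(z)=(z-1)^2-(z-K)_+^2$ is convex. For all $z,z'\ge0$ it satisfies*

$$(z-1)^2\mathbf 1\{z\le K\}\le\psi(z)\le1+2(K-1)z$$

*and*

$$\psi\left(\frac{z+z'}2\right)\le\frac{\psi(z)+\psi(z')}4+\frac K2\big((z-K)_++(z'-K)_+\big)+\frac{(z-1)(z'-1)}2.$$

*Proof.* The function equals $(z-1)^2$ up to $K$ and then follows the tangent line $(K-1)(2z-K-1)$. This gives convexity and the first pair of bounds.

Because $z,z'\ge0$, we have

$$(z+z'-2K)_+^2\ge(z-2K)_+^2+(z'-2K)_+^2.$$

Let $\tilde\psi(z)=(z-1)^2-(z-2K)_+^2$. Expanding the square in the definition of $\psi$ then gives

$$\psi\left(\frac{z+z'}2\right)\le\frac{\tilde\psi(z)+\tilde\psi(z')}4+\frac{(z-1)(z'-1)}2.$$

The result follows because $\tilde\psi(z)-\psi(z)=(z-K)_+^2-(z-2K)_+^2\le2K(z-K)_+$. □
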